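# The Trade-off Between Code Size and Memory in Static SDF Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compiler for Synchronous Data Flow (SDF) turns a steady-state schedule into static code, made of loops and procedure calls, and allocates a FIFO buffer for each channel. If the initial fill-state may be chosen freely, an online scheduler of Jones, Mestre and Scholz minimizes all buffers at once. Its period can be exponentially long, so it need not yield short static code.

We determine the worst-case trade-off between code size and buffer memory in this model, up to the constant in the exponent and polynomial factors. For every $\varepsilon>0$, every consistent SDF graph with $n$ actors and period length $L$ has static code of size $(1+1/\varepsilon)^{O(n)}\,\mathrm{poly}(n,\log L)$ that keeps each buffer within a factor $1+\varepsilon$ of its minimum. For all large $n$, there are pipelines that need size $(1+1/\varepsilon)^{\Omega(n)}$. Hence the best memory guarantee for code of polynomial size is a factor $\Theta(n/\log n)$. A factor $O(n^3)$ is attainable in polynomial time. With a prescribed initial fill-state, the same trade-off holds for tree-shaped graphs.

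**Keywords:** Synchronous Data Flow (SDF) · Scheduling · Code size · FIFO buffer · Lower bounds

## 1 Introduction

An SDF program [13] is a network of actors that exchange tokens over FIFO channels. Each firing of an actor moves a fixed number of tokens. A compiler can therefore choose a finite sequence of firings in advance and repeat it forever. This choice determines both the sizes of the buffers and the size of the code that calls the actors.

The two costs conflict. Firing an actor many times in a loop is cheap in code, but tokens pile up. Interleaving the actors finely keeps the buffers small, but the sequence becomes irregular, and it can be exponentially longer than the description of the graph. Minimizing code and data together has been a central problem of SDF software synthesis since the 1990s [6, 14]. Existing methods optimize within a restricted class of compact schedules, or explore the trade-off heuristically. To our knowledge, it was not known whether compact static code can always come within a constant factor, or even a polynomial factor, of the minimum memory.

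Jones, Mestre and Scholz [9] settled the memory side under *flexible initialization*, where the compiler chooses the initial number of tokens on each channel. Their algorithm CANONICAL attains the minimum size of every buffer simultaneously, by consulting a priority queue before each firing. This gives an exact benchmark, and we ask how much static code is needed to approach it.

**Contributions:** Static code here consists of actor calls, sequencing, loops with fixed counts, and procedures without parameters or recursion. Let $n$ be the number of actors, $L$ the length of the period, and $d\le n$ the number of distinct repetition counts. Under flexible initialization we prove the following.

- Code of size $(1+1/\varepsilon)^{O(d)}\,\mathrm{poly}(n,\log L)$ suffices to keep every buffer within a factor $1+\varepsilon$ of its minimum. Code with factor $O(d^3)$ can be generated in polynomial time (Theorem 1).
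- For all large $n$, some pipelines need code of size $(1+1/\varepsilon)^{\Omega(n)}$, even if only the total memory has to be within a factor $1+\varepsilon$. For $\varepsilon\ge1$ their data rates are $O(n)$ (Theorem 2).

Both bounds hold for small and large $\varepsilon$. In the worst case, a constant factor in memory costs exponential code, and polynomial code costs a factor $\Theta(n/\log n)$ in memory.

We also treat prescribed initial fill-states (Theorem 3). The trade-off is unchanged for tree-shaped graphs. For acyclic graphs with initially empty channels, our memory guarantee loses a further factor $2n$. Some deadlock-free cyclic graphs have no short static schedule at all.

## 2 Motivating Example

Consider a single channel from $a$ to $b$, where $a$ produces 5 tokens per firing and $b$ consumes 8. A period has 8 firings of $a$ and 5 firings of $b$. The two loops $(8\,a)(5\,b)$ need a buffer of 40 tokens. Compare the procedures

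$$X=ab,\qquad Y=Xa,\qquad Z=YX,\qquad W=ZYZ .$$

Relative to its initial value, the fill of the channel during $W$ is

$$0,\ 5,\ -3,\ 2,\ 7,\ -1,\ 4,\ -4,\ 1,\ 6,\ -2,\ 3,\ 8,\ 0 .$$

With 4 initial tokens, a buffer of 12 suffices, and this is optimal. Nested procedures give short optimal code for any two actors [12].

The example also shows that reusing code has a price. During $Z$ the fill sweeps an interval of length 10. The two calls of $Z$ start at fills that differ by 1, so together they sweep an interval of length 11. Such increments add up along a chain of nested calls.

Here the increments are small, because the firing counts between the calls approximate the ratio $8:5$ well. With $n$ actors they must approximate $n-1$ ratios at once, and for typical rates no block shorter than $2^{\Omega(n)}$ does so. We will see that code of size $s$ must reuse a block each time the length grows by a factor of about $s$. It therefore pays $\Omega(n/\log s)$ increments. For the upper bound we must show that no rates are worse than this, however long the period is.

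## 3 Problem Statement

A stream graph has a set $V$ of $n\ge2$ actors and a set $E$ of channels. A channel $e=(u,v)$ has $u\ne v$, a production rate $p(e)$ and a consumption rate $c(e)$. The rates are positive integers written in binary. All graphs are connected and *consistent*, meaning that the balance equations $p(e)r(u)=c(e)r(v)$ have a positive solution. Let $r$ be the smallest positive integral solution, let $L=\sum_u r(u)$, and let $d$ be the number of distinct entries of $r$. Note that $\log L$ is polynomial in the input size. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm.

For a channel $e=(u,v)$ put

$$\sigma(e)=p(e)+c(e),\qquad g(e)=\gcd(p(e),c(e)),\qquad \mathrm{LB}(e)=\sigma(e)-g(e)\ \ge\ \sigma(e)/2 .$$

The *drift* of $x\in\mathbb R^V$ on $e$ is $\Delta_e(x)=p(e)x(u)-c(e)x(v)$. It satisfies

$$\Delta_e(r)=0,\qquad |\Delta_e(x)|\le\sigma(e)\|x\|. \tag{1}$$

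A *word* is a sequence of actors, and a *factor* is a contiguous part of a word. The *count vector* of a word records how often each actor occurs. A *periodic schedule* is a word whose count vector is a positive multiple of $r$.

Given an initial fill-state $t:E\to\mathbb N$, the fill of $e$ after a prefix with count vector $x$ is $t(e)+\Delta_e(x)$. The schedule is *admissible* if no fill is ever negative. The *buffer size* of $e$ is its largest fill. As in [9], objective **(P1)** is the largest buffer size and objective **(P2)** is the sum of the buffer sizes.

For a word $w$, let $\mathrm{buf}_e(w)$ be the maximum minus the minimum of $\Delta_e$ over the count vectors of its prefixes, including the empty prefix. Under flexible initialization this is exactly the buffer size that $w$ needs. We use the bound of [6, Theorem 3.3] in a form that also applies to factors.

**Lemma 1.** *If a word $w$ contains at least $\sigma(e)/g(e)-1$ firings of endpoints of $e$, then $\mathrm{buf}_e(w)\ge\mathrm{LB}(e)$. This applies to every periodic schedule.*

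*Proof.* Modulo $\sigma/g$, a firing of either endpoint adds $p/g$ to $\Delta_e/g$. Since $p/g$ is coprime to $\sigma/g$, the drift takes at least $\sigma/g$ distinct values, all multiples of $g$. In a periodic schedule, the producer fires a positive multiple of $c/g$ times and the consumer a positive multiple of $p/g$ times. ∎

CANONICAL fires each actor $u$ at the times $j/r(u)$, for $j=0,1,\dots$, and breaks ties by a fixed order. It attains $\mathrm{buf}_e=\mathrm{LB}(e)$ on all channels [9, Lemma 2]. We say that a periodic schedule $w$ has *stretch* $K$ if $\mathrm{buf}_e(w)\le K\cdot\mathrm{LB}(e)$ for all $e$. Under flexible initialization, such a schedule is within a factor $K$ of optimal for both (P1) and (P2).

**Definition 1.** *A* program *of size $s$ is a list of procedures $X_1,\dots,X_s$. Each $X_i$ is a single actor, a sequence $X_jX_k$ with $j,k<i$, or a loop that repeats some $X_j$ with $j<i$ a fixed positive number of times. The program generates the word obtained by expanding $X_s$.*

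Up to a constant factor in size, this covers the looped schedules of [6] and the nested procedures of [12]. Our lower bound holds even though a loop costs one unit regardless of its count. Our upper bounds do not use loops.

## 4 Scheduling to Minimize Code Size

We cut the canonical schedule into windows of lengths $1,\frac12,\frac14,\dots$ and keep only a few windows of each length. Each kept window is assembled from approximate copies of parts of shorter kept windows. We first bound the cost of one approximate copy. We then choose the windows so that the total error does not depend on $L$.

**Paths and tubes.** A word started at a point of $\mathbb Z^V$ traces a *path*, in which a firing of $u$ raises coordinate $u$ by one. Fix a phase vector $\theta\in\mathbb Q^V$. Nonzero phases are needed only in Sect. 6.

The *reference path* is infinite in both directions. At each time $\tau$ at which $\theta(u)+\tau r(u)$ equals an integer $j$, it raises coordinate $u$ from $j$ to $j+1$. Ties are broken by a fixed order. Just before time $\tau$ the path is at

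$$\Gamma(\tau)=\lceil\theta+\tau r\rceil .$$

Each of its points has the form $\theta+\tau r+\xi$ with $\xi\in[0,1]^V$. Let $m_e$ and $M_e$ be the minimum and maximum of $\Delta_e$ on it. For $\theta=0$ the reference path is the canonical schedule, so $M_e-m_e=\mathrm{LB}(e)$.

For $\rho\ge0$, the *tube* $\mathcal T(\rho)$ consists of the points $x\in\mathbb Z^V$ such that

$$m_e-\rho\,\sigma(e)\le\Delta_e(x)\le M_e+\rho\,\sigma(e)\quad\text{for all }e\in E, \tag{2}$$

$$\|x-\theta-\tau r\|\le1+\rho\quad\text{for some }\tau\in\mathbb R. \tag{3}$$

The reference path lies in $\mathcal T(0)$. A *$\rho$-word* for an interval $[a,b]$ is the word of a path from $\Gamma(a)$ to $\Gamma(b)$ inside $\mathcal T(\rho)$. Our goal is a short program for a $\rho$-word for $[0,1]$.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 2.** *Every set $\{x: A\le\Delta_e(x)\le B\}$ is closed under $\vee$ and $\wedge$. So is $\mathcal T(\rho)$.*

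*Proof.* Let $e=(u,v)$ and $y=x\vee x'$. Whichever of $x,x'$ agrees with $y$ at $u$ has drift at least $\Delta_e(y)$. Whichever agrees with $y$ at $v$ has drift at most $\Delta_e(y)$. This proves the first claim for $\vee$. If $x$ and $x'$ satisfy (3) with times $\tau\le\tau'$, then $y$ satisfies it with $\tau'$. The argument for $\wedge$ is symmetric. ∎

For integer points $x^-\le x^+$, *clamping* to $[x^-,x^+]$ is the map $x\mapsto(x\vee x^-)\wedge x^+$. It sends paths to paths. On words, it deletes those firings of $u$ that raise coordinate $u$ to a value outside $(x^-(u),x^+(u)]$. By Lemma 2, a path in a tube remains there after clamping, provided that $x^-$ and $x^+$ lie in the tube.

**Approximate copies.** An *operation* creates a one-letter word, concatenates two available words, or takes a factor of an available word. For a time shift $\omega$, let

$$\langle\omega\rangle=\max_u\ \operatorname{dist}(\omega\, r(u),\mathbb Z).$$

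**Lemma 3.** *Let $w$ be a $\rho$-word for an interval containing $[a-\omega,b-\omega]$, where $\langle\omega\rangle\le\eta$. Then a $(\rho+\eta)$-word for $[a,b]$ can be obtained from $w$ with $O(n(1+\rho+\eta))$ operations.*

*Proof.* Choose $z\in\mathbb Z^V$ with $\|z-\omega r\|\le\eta$. By (1), $|\Delta_e(z)|\le\eta\,\sigma(e)$ for all $e$. Hence $\mathcal T(\rho)+z\subseteq\mathcal T(\rho+\eta)$.

Let $u^*$ maximize $r(u)$. Let $x'$ and $y'$ be the first points on the path of $w$ that agree in coordinate $u^*$ with $\Gamma(a-\omega)$ and $\Gamma(b-\omega)$, respectively. If $x'$ satisfies (3) with time $\tau$, then $|\tau-(a-\omega)|\,r(u^*)\le2+\rho$. Therefore

$$\|x'-\theta-(a-\omega)r\|\le3+2\rho .$$

So $x=x'+z$ is within distance $K=4+2\rho+\eta$ of $\Gamma(a)$. Likewise $y=y'+z$ is within distance $K$ of $\Gamma(b)$. The factor of $w$ between $x'$ and $y'$ traces a path from $x$ to $y$ in $\mathcal T(\rho+\eta)$.

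Clamp this path to $[\Gamma(a),\Gamma(b)]$. It stays in $\mathcal T(\rho+\eta)$ and loses at most $2K$ firings of each actor. Its new endpoints $\hat x\ge\Gamma(a)$ and $\hat y\le\Gamma(b)$ are still within distance $K$ of $\Gamma(a)$ and $\Gamma(b)$.

Finally, prepend the reference path clamped to $[\Gamma(a),\hat x]$, and append the reference path clamped to $[\hat y,\Gamma(b)]$. Both lie in $\mathcal T(\rho+\eta)$ and have at most $nK$ letters. In total we took one factor and made $O(nK)$ insertions and deletions, each of which takes $O(1)$ operations. ∎

**Choosing the windows.** For an integer $k$, let $T_k=2^{-k-2}$ and $O_k=\{\pm T_k,\pm3T_k\}$. The *window* of level $k$ with centre $a$ is

$$W_k(a)=[a-2T_k,\ a+2T_k].$$

Thus $W_0(\frac12)=[0,1]$. The window $W_{k-1}(a)$ splits into four *pieces* $[a+o-T_k,\ a+o+T_k]$, one for each $o\in O_k$. We use the levels $0,\dots,h$, where $h=\lceil\log L\rceil$.

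Shifts are found by a *test of quality $\kappa$*, where $\kappa\ge0$ is an integer. On input $(y,\delta,T)$, the test does one of two things:

- it *succeeds* and returns $\omega$ with $\langle\omega\rangle\le\delta$ and $|y-\omega|\le T$; or
- it *fails*, which is allowed only if no $\omega$ has $\langle\omega\rangle\le2^{-\kappa}\delta$ and $|y-\omega|\le2^{-\kappa}T$.

We implement such tests in Lemma 6. Given a target error $\rho>0$, set

$$\lambda=\max\{0,\lceil\log(1/\rho)\rceil\},\qquad \delta_j=2^{-\lambda-j},\qquad J=\lceil\log 2h\rceil,$$

$$\beta=\big\lceil 32(\kappa+4)(\lambda+\kappa+4)\,d\,2^{-\lambda}/\rho\big\rceil,\qquad S=2^{\lambda d+\beta}.$$

Let $\bar r\in\mathbb Z^d$ list the distinct entries of $r$. For a finite set $D$ of times, the subroutine $\mathrm{NET}(D,j,k)$ returns a subset of $D$, as follows.

- If $j=0$, divide the torus $\mathbb R^d/\mathbb Z^d$ into $2^{\lambda d}$ cubes of side $\delta_0$. For each cube that contains a point $y\bar r$ with $y\in D$, keep one such $y$.
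- If $j\ge1$, scan $D$. Keep $y$ if the test fails on $(y-y',\delta_j,T_k)$ for every $y'$ kept earlier.

In both cases, for every $y\in D$ we obtain a kept element $y'$ and a shift $\omega$ with

$$\langle\omega\rangle\le\delta_j,\qquad |y-y'-\omega|\le T_k. \tag{4}$$

For $j=0$ the shift is $\omega=y-y'$. A kept element is matched to itself with $\omega=0$.

Algorithm 1 stores the window centres as a sum of *registers* $Y_0,\dots,Y_J$, where $+$ denotes the elementwise sum of sets. In each round it first tries to merge pieces at the finest accuracy. If too many remain, the register *overflows*, and its contents are carried to the next coarser register.

**Algorithm 1.** WINDOWS$(r,\rho)$

```
1.  Y_j ← {0} for j = 0,…,J;   A_0 ← {1/2}
2.  for k = 1 to h do
3.     D ← O_k
4.     for j = J down to 0 do
5.        D ← D + Y_j
6.        Y_j ← NET(D, j, k)
7.        if j = 0 or |Y_j| ≤ 2^(β/(j(j+1))) then
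8.           η_k ← δ_j and leave the inner loop
9.        Y_j ← {0}                    // register j overflows
10.    A_k ← {1/2} + Y_0 + … + Y_J
11. return A_0,…,A_h and η_1,…,η_h
```

**Lemma 4.** *For all $k$ we have $|A_k|\le S$. For $k\ge1$ and every piece $I$ of a window $W_{k-1}(a)$ with $a\in A_{k-1}$, there are $a'\in A_k$ and $\omega$ with $\langle\omega\rangle\le\eta_k$ and $I-\omega\subseteq W_k(a')$.*

*Proof.* The first claim follows from $|Y_0|\le2^{\lambda d}$, Line 7, and $\sum_{j\ge1}\frac1{j(j+1)}=1$.

Suppose that round $k$ stops at register $j$. The centre of $I$ is $\frac12+y_0+\dots+y_{j-1}+y$, where $y\in D$ and each $y_i$ lies in the unchanged register $Y_i$. Take $y'$ and $\omega$ from (4), and let $a'=\frac12+y_0+\dots+y_{j-1}+y'$. Then $a'\in A_k$, and the centre of $I-\omega$ is within $T_k$ of $a'$. ∎

The next lemma is the main step. Each overflow forces a drop in a certain volume on the torus, and this volume can drop only by a factor independent of $L$.

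**Lemma 5.** $\eta_1+\dots+\eta_h\le\rho$.

*Proof.* Fix $j\ge1$. Let $k_1<\dots<k_q$ be the rounds in which register $j$ overflows, and let $k_0=0$. For every integer $l$, define the subset of the torus

$$B_l=\big\{\tau\bar r+\xi:\ 0\le\tau\le2^{-\kappa}T_l,\ \ \xi\in[0,2^{-\kappa}\delta_j]^d\big\}\bmod\mathbb Z^d ,$$

and let $F(l)=-\log\operatorname{vol}(B_l)$. The sets $B_l$ shrink as $l$ grows, and each contains a cube of side $2^{-\kappa}\delta_j$. So $F$ is nondecreasing and

$$0\le F(l)\le d(\lambda+j+\kappa). \tag{5}$$

Consider $k=k_i$ and $k'=k_{i-1}$. After round $k'$, the registers $Y_j,\dots,Y_J$ all equal $\{0\}$. A round $l$ with $k'<l<k$ stops at a register of index at least $j$. It therefore replaces $Y_j+\dots+Y_J$ by a subset of $Y_j+\dots+Y_J+O_l$. When $\mathrm{NET}(D,j,k)$ is called, we thus have

$$D\subseteq O_{k'+1}+\dots+O_k\subseteq[-3(T_{k'}-T_k),\ 3(T_{k'}-T_k)].$$

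Let $Y$ be the set returned by this call. We claim that the translates $y\bar r+B_k$ for $y\in Y$ are pairwise disjoint. Otherwise

$$(y+\tau)\bar r+\xi\equiv(y'+\tau')\bar r+\xi' \pmod{\mathbb Z^d}$$

for some $y'$ kept before $y$. Then $\omega=y-y'+\tau-\tau'$ has $\langle\omega\rangle\le2^{-\kappa}\delta_j$ and $|y-y'-\omega|\le2^{-\kappa}T_k$. The test could not have failed, so $y$ would not have been kept.

All these translates lie in a single translate of $B_{k'-\kappa-3}$, because the times $y+\tau$ lie in an interval of length $8T_{k'}=2^{-\kappa}T_{k'-\kappa-3}$. Comparing volumes gives

$$F(k_i)-F(k_{i-1}-\kappa-3)\ \ge\ \log|Y|\ >\ \frac{\beta}{j(j+1)} .$$

Sum this over $i$. The increment $F(l)-F(l-1)$ is counted for those $i$ with $k_{i-1}-\kappa-3<l\le k_i$. At most one of these has $k_{i-1}<l$, and at most $\kappa+3$ have $k_{i-1}\ge l$. By (5),

$$q\le(\kappa+4)\,d\,(\lambda+j+\kappa)\,j(j+1)/\beta .$$

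A round has $\eta_k=\delta_{j-1}$ only if register $j$ overflows in it. We have $\sum_{j\ge1}j(j+1)2^{-j}=8$ and $\sum_{j\ge1}j^2(j+1)2^{-j}=32$. Therefore

$$\sum_k\eta_k\ \le\ h\delta_J+\frac{16(\kappa+4)(\lambda+\kappa+4)\,d\,2^{-\lambda}}{\beta}\ \le\ \frac\rho2+\frac\rho2 ,$$

where the last step uses $2^{-\lambda}\le\rho$ and the choices of $J$ and $\beta$. ∎

**Lemma 6.** *On rational inputs, there is a test of quality $0$ that runs in time $d^{O(d)}$ times a polynomial. There is a test of quality $d$ that runs in polynomial time.*

*Proof.* For quality $0$, we seek $z\in\mathbb Z^d$ and $\omega\in\mathbb R$ with $\|z-\omega\bar r\|\le\delta$ and $|y-\omega|\le T$. Eliminating $\omega$ leaves $O(d^2)$ linear inequalities in $d$ integer variables. Kannan's algorithm [10] solves such a system in the stated time.

For quality $d$, put

$$\Psi(x)=\min_{\tau\in\mathbb R}\Big(\frac{\tau^2}{T^2}+\frac{\|x-\tau\bar r\|_2^2}{\delta^2}\Big).$$

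This is the squared distance from $(x/\delta,0)$ to the line spanned by $(\bar r/\delta,1/T)$. It is thus the squared Euclidean norm of an injective rational linear image of $x$. Babai's nearest plane algorithm [1] finds, in polynomial time, a vector $z\in\mathbb Z^d$ that minimizes $\Psi(z-y\bar r)$ up to a factor $2^d$.

If the value found is at most 1, return $\omega=y+\tau$ for the minimizing $\tau$. This shift meets both requirements. Otherwise fail. Failure is then allowed: a shift meeting the stricter bounds would make the minimum at most $(d+1)4^{-d}$, and the value found at most $(d+1)2^{-d}\le1$. ∎

**Lemma 7.** *For rational $\theta$ and rational $0<\rho\le d$, some $\rho$-word for $[0,1]$ has a program of size $(1+1/\rho)^{O(d)}\cdot O(n^2\log^3L)$. The program can be found in time $(d+d/\rho)^{O(d)}$ times a polynomial in the input size. For $\rho=32d(d+4)^2$, a program for a $\rho$-word can be found in polynomial time.*

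*Proof.* Run Algorithm 1 and let $\rho_k=\eta_{k+1}+\dots+\eta_h$. For $k=h,\dots,0$ we build a $\rho_k$-word for each window $W_k(a)$ with $a\in A_k$.

A window of level $h$ has length at most $1/L$. The reference path gives a $0$-word for it with at most $n$ letters. For a window of level $k-1$, apply Lemmas 4 and 3 to its four pieces and concatenate the results. By Lemma 5 we end with a $\rho$-word for $[0,1]$. The construction uses $O(S\,n(1+\rho)\log L)$ operations on words of length at most $L$.

To turn operations into procedures we use Rytter's AVL grammars [16]. These are loop-free programs in which the two parts of every sequence differ in height by at most one, so all heights are $O(\log L)$. Two procedures can be concatenated, preserving this property, by adding $O(\log L)$ procedures. A factor is a concatenation of $O(\log L)$ existing procedures. Hence each operation adds $O(\log^2L)$ procedures.

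We store the count vector of each procedure. The positions needed in Lemma 3 can then be found by descending through the program. Since $|D|\le4S$ throughout Algorithm 1, the number of tests and all other work are polynomial in $S$, $1+\rho$ and the input size.

It remains to bound $S$. First take $\kappa=0$. If $\rho\ge1$, then $\lambda=0$ and $\beta\le1+512d/\rho$. If $\rho<1$, then $\lambda\le2\log(1+1/\rho)$ and $\beta\le1+128(\lambda+4)d$. In both cases $S\le2(1+1/\rho)^{O(d)}$. For the last claim take $\kappa=d$. Then $\lambda=0$ and $\beta=1$, so $S=2$. ∎

**Theorem 1.** *With flexible initialization, for every stream graph and every $\varepsilon>0$ there is a periodic schedule of stretch $1+\varepsilon$ with a program of size*

$$(1+1/\varepsilon)^{O(d)}\cdot O(n^2\log^3L).$$

*For rational $\varepsilon$, the program can be computed in time $(d+d/\varepsilon)^{O(d)}$ times a polynomial in the input size. A program of stretch $O(d^3)$ can be computed in polynomial time.*

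*Proof.* Take $\theta=0$. A $\rho$-word $w$ for $[0,1]$ has count vector $r$. By (2),

$$\mathrm{buf}_e(w)\le\mathrm{LB}(e)+2\rho\,\sigma(e)\le(1+4\rho)\,\mathrm{LB}(e).$$

Decreasing $\varepsilon$ slightly, we may assume it is rational. Apply Lemma 7 with $\rho=\min\{\varepsilon,d\}/4$, or with $\rho=32d(d+4)^2$ for the last claim. ∎

## 5 A Matching Lower Bound

A *pipeline* has actors $0,\dots,m$, where $m=n-1$, and channels $i=(i-1,i)$ with rates $p_i$ and $c_i$. We construct a pipeline on which every count vector with positive, moderately sized entries has a large total drift. For an integer $Q\ge2^{13}$, set

$$H=Q^{m/2},\qquad N=\lceil3Q\ln H\rceil=O(nQ\log Q).$$

**Lemma 8.** *There is a pipeline with the following properties.*

1. *The rates $p_i$ and $c_i$ are coprime, $N<c_i\le2N$, and $p_i\le3N$.*
2. *The ratios $\alpha_i=r(i)/r(0)$ lie in $(\frac12,\frac32)$.*
3. *Every integer vector $z$ with all entries in $[1,H]$ has $\sum_i|\Delta_i(z)|>mN/Q$.*

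*Proof.* We choose the channels in order, with $\alpha_0=1$ and $\alpha_i=\alpha_{i-1}p_i/c_i$. Let $c_i$ be a uniformly random prime in $(N,2N]$. Choose the integer $p_i$ uniformly from $(c_i/2,c_i)$ if $\alpha_{i-1}\ge1$, and from $(c_i,3c_i/2)$ otherwise. In either case there are $(c_i-1)/2$ choices. Properties 1 and 2 always hold.

Fix the earlier choices and an integer $a\in[1,H]$. We claim that

$$\mathbb E\sum_{b\in\mathbb Z}2^{-Q|p_ia-c_ib|/N}\le32/Q. \tag{6}$$

Let $\nu$ be the distance from $p_ia$ to $c_i\mathbb Z$. Since $c_i>N$, the sum is at most $4\cdot2^{-Q\nu/N}$.

Suppose first that $c_i$ does not divide $a$. Then the choices of $p_i$ give distinct nonzero residues $p_ia\bmod c_i$. So $\nu\ge1$, and each value of $\nu$ arises at most twice. Given such a $c_i$, the mean of $2^{-Q\nu/N}$ is at most

$$\frac4{c_i-1}\sum_{\nu\ge1}2^{-Q\nu/N}\le\frac4N\cdot\frac N{Q\ln2}\le\frac6Q .$$

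The integer $a$ has at most $\ln H/\ln N$ prime factors above $N$, and there are more than $N/(3\ln2N)$ primes in $(N,2N]$ [8]. Hence $c_i$ divides $a$ with probability at most $6\ln H/N\le2/Q$. The left side of (6) is thus at most $4(6/Q+2/Q)$, as claimed.

Applying (6) for $i=m,\dots,1$ gives

$$\mathbb E\sum_{z}2^{-Q\sum_i|\Delta_i(z)|/N}\le H\,(32/Q)^m,$$

where $z$ ranges over the vectors in Property 3. A vector that violates the property contributes at least $2^{-m}$. By Markov's inequality, one exists with probability at most $H(64/Q)^m=(64/\sqrt Q)^m<1$. ∎

Next we show that a short program repeats itself at every scale.

**Lemma 9.** *Let $w$ have a program of size $s$, and let $\ell\ge1$. Every factor of $w$ of length $(2s+2)\ell$ contains two disjoint occurrences of some word of length $\ell$.*

*Proof.* We first count the factors of length $2\ell$. Assign each to the first procedure whose expansion contains it. If that procedure is a sequence, the factor crosses the junction. If it is a loop, the factor has an occurrence that starts in the first iteration and extends beyond it. Either way there are fewer than $2\ell$ possible starting positions. So $w$ has at most $2s\ell$ distinct factors of length $2\ell$.

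The given factor has $2s\ell+1$ starting positions for such factors, so two of them carry the same word. Let $D$ be their distance. If $D\ge\ell$, take their prefixes of length $\ell$. Otherwise their union has length $2\ell+D$ and period $D$. Its prefix of length $\ell$ then recurs at the multiple of $D$ in $[\ell,\ell+D)$. ∎

**Theorem 2.** *There are constants $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\varepsilon>0$. Let $Q=\max\{2^{13},\lceil1/\varepsilon\rceil\}$. There is a pipeline with $n$ actors and rates $O(nQ\log Q)$ on which, with flexible initialization, every periodic schedule within a factor $1+\varepsilon$ of optimal for (P2) needs a program of size at least*

$$(1+1/\varepsilon)^{\gamma n}.$$

*The same bound holds for (P1), on a pipeline with rates polynomial in $n$ and $Q$.*

*Proof.* Take the pipeline of Lemma 8. Let a program of size $s$ generate a periodic schedule $w$ with

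$$\sum_i\mathrm{buf}_i(w)\le(1+\varepsilon)\sum_i\mathrm{LB}(i). \tag{7}$$

Note that $\sum_i\mathrm{LB}(i)\le5Nm$. Every actor occurs in $w$, so $s\ge n\ge3$. If $\varepsilon>n$, then $(1+1/\varepsilon)^n<3$ and there is nothing to prove. We therefore assume $\varepsilon\le n$.

*Long factors contain every actor often.* Let $\ell_0=15n(N+n^2)$. Consider a factor of length at least $\ell_0$, with count vector $z$. We have

$$\Delta_i(z)=c_i\alpha_i\Big(\frac{z(i-1)}{\alpha_{i-1}}-\frac{z(i)}{\alpha_i}\Big),\qquad c_i\alpha_i>\frac N2,\qquad |\Delta_i(z)|\le\mathrm{buf}_i(w).$$

By (7), any two of the numbers $z(i)/\alpha_i$ differ by at most $10(1+\varepsilon)m\le10n^2$. One of them is at least $2\ell_0/(3n)$. Hence

$$z(i)\ge\frac12\Big(\frac{2\ell_0}{3n}-10n^2\Big)=5N\qquad\text{for all }i. \tag{8}$$

*A chain of repetitions.* We have $\ell_0=O(n^3Q^2)$ and $Q\ge2^{13}$. So $\ell_0\le Q^{m/4}=\sqrt H$ once $n$ exceeds an absolute constant $n_0$. Let

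$$R=2s+2,\qquad k=\big\lfloor\log\sqrt H/\log R\big\rfloor ,$$

so that $\ell_0R^k\le H$. The count vector of $w$ is positive and has zero drift. By Property 3, $w$ is longer than $H$.

Pick a factor $w_k$ of $w$ of length $\ell_0R^k$. For $j=k,\dots,1$, Lemma 9 gives a word $w_{j-1}$ of length $\ell_0R^{j-1}$ with two disjoint occurrences in $w_j$. Let $z_j$ be the count vector of the factor that runs from the start of the first occurrence to just before the start of the second. This factor has length between $\ell_0$ and $H$. By (8) and Property 3,

$$\sum_i|\Delta_i(z_j)|>mN/Q .$$

*Each repetition enlarges the buffers.* On channel $i$, the two occurrences of $w_{j-1}$ sweep intervals of length $\mathrm{buf}_i(w_{j-1})$ that are translates of each other by $\Delta_i(z_j)$. Therefore

$$\mathrm{buf}_i(w_j)\ge\mathrm{buf}_i(w_{j-1})+|\Delta_i(z_j)| .$$

By (8) and Lemma 1, $\mathrm{buf}_i(w_0)\ge\mathrm{LB}(i)$. Summing over $i$ and $j$ gives

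$$\sum_i\mathrm{buf}_i(w)\ge\sum_i\mathrm{LB}(i)+kmN/Q .$$

With (7) this yields $k\le5\varepsilon Q$. Since $\varepsilon Q\ge1$, we obtain

$$\log R>\frac{\log\sqrt H}{k+1}\ge\frac{m\log Q}{24\,\varepsilon Q}.$$

If $\varepsilon\le2^{-13}$, then $\varepsilon Q\le2$ and $Q^2\ge1+1/\varepsilon$. Otherwise $Q=2^{13}$, and we use $1/\varepsilon\ge\ln(1+1/\varepsilon)$. In both cases $\log R=\Omega(n\log(1+1/\varepsilon))$. As $R\le s^2$, the claim for (P2) follows.

For (P1), start with the pipeline for $3\varepsilon$. Let $\varepsilon'=\min\{\varepsilon,1\}$ and $M=5N/\varepsilon'$. Multiply both rates of channel $i$ by $\lceil M/\mathrm{LB}(i)\rceil$. This preserves the stretch of every schedule and puts all values of $\mathrm{LB}$ in $[M,(1+\varepsilon')M]$. A schedule within a factor $1+\varepsilon$ of optimal for (P1) then has stretch $(1+\varepsilon)(1+\varepsilon')\le1+3\varepsilon$. The bound for (P2) applies to it, and $(1+\frac1{3\varepsilon})^3\ge1+\frac1\varepsilon$. ∎

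**Corollary 1.** *With flexible initialization, programs of size polynomial in $n$ and $\log L$ achieve stretch $O(n/\log n)$ on all stream graphs. Under any fixed polynomial size bound, some pipelines with rates $O(n)$ need $\Omega(n/\log n)$ times the optimal total memory.*

*Proof.* For the first claim take $\varepsilon=n/\log n$ in Theorem 1. For the second, note that the pipeline of Theorem 2 is the same for all $\varepsilon\ge1$ and has $\log L=O(n\log n)$. The inequality $(1+1/\varepsilon)^{\gamma n}\le n^{O(1)}$ forces $\varepsilon=\Omega(n/\log n)$. ∎

## 6 Scheduling with a Given Initial Fill-State

Now suppose that $t$ is part of the input. We choose the phases $\theta$ so that the whole tube is admissible, and then clamp the schedule to the prescribed starting point.

**Lemma 10.** *Let $w$ be a $\rho$-word for $[0,1]$, given by a program of size $s$ from Lemma 7. Suppose that $t(e)\le B_e$ and*

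$$0\le t(e)+\Delta_e(x)\le B_e \tag{9}$$

*for all $e\in E$ and $x\in\mathcal T(\rho)$. Then a program of size $O(n(s+\log^2L))$ for an admissible periodic schedule with buffer sizes at most $B_e$ can be computed in time polynomial in $s$ and the input size.*

*Proof.* The tube is invariant under translation by $r$. Repeating $w$ in both directions therefore gives an infinite path in the tube. Clamp this path to $[0,r]$. The points $0$ and $r$ satisfy (9), so by Lemma 2 the clamped path does too. Its word is the required schedule.

The surviving firings of $u$ are $r(u)$ consecutive occurrences of $u$. They span a segment of at most $L$ letters of the infinite word. Cut the word at both ends of each of these $n$ segments. Fewer than $2n$ of the resulting parts lie inside some segment, and each of these is a factor of $ww$. Within a part, each actor keeps either all of its firings or none. For each part, take a program for the factor and erase the actors that keep none. Then concatenate the parts. ∎

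**Theorem 3.** *Let $\varepsilon>0$ and let the initial fill-state $t$ be given. In each of the following cases there is an admissible periodic schedule with a program of size $(1+1/\varepsilon)^{O(d)}\cdot O(n^3\log^3L)$ and the stated memory guarantee.*

*(a) If the channels form a tree when directions are ignored, every buffer is within a factor $1+\varepsilon$ of its minimum over all admissible periodic schedules.*

*(b) If the graph is acyclic and $t=0$, a chosen objective, (P1) or (P2), is within a factor $2n(1+\varepsilon)$ of optimal.*

*Programs with factors $O(d^3)$ and $O(nd^3)$, respectively, can be computed in polynomial time.*

*Proof.* For the size bound we may assume that $\varepsilon$ is rational and at most $d$. In both cases we compute $\theta$ and $B$ satisfying the hypotheses of Lemma 10, by a method that works for every rational $\rho>0$. All claims then follow from Lemmas 7 and 10.

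(a) Let $\rho=\varepsilon/4$. For a channel $e$, write $g=g(e)$ and put

$$t^\circ=t(e)\bmod g,\qquad \zeta=g\lfloor\rho\,\sigma(e)/g\rfloor,\qquad \mu=\zeta+t^\circ-t(e).$$

Then $\mu$ is a multiple of $g$. Since the graph is a tree, we can choose $\theta$ with $\Delta_e(\theta)=\mu+c(e)-g/2$ on all channels at once.

On the reference path, $\Delta_e$ is a multiple of $g$ in $[\Delta_e(\theta)-c(e),\ \Delta_e(\theta)+p(e)]$. It therefore lies in $[\mu,\ \mu+\mathrm{LB}(e)]$. By (2) and divisibility by $g$, every $x\in\mathcal T(\rho)$ satisfies

$$t^\circ\le t(e)+\Delta_e(x)\le t^\circ+\mathrm{LB}(e)+2\zeta .$$

Take $B_e=\max\{t(e),\ t^\circ+\mathrm{LB}(e)+2\zeta\}$, and note that $2\zeta\le\varepsilon\,\mathrm{LB}(e)$.

In any admissible schedule the fill of $e$ is congruent to $t^\circ$ modulo $g$, and so is at least $t^\circ$. By Lemma 1, the buffer size is at least $\max\{t(e),\ t^\circ+\mathrm{LB}(e)\}$. The value $B_e$ is within a factor $1+\varepsilon$ of this bound.

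(b) Let $\rho=\varepsilon$. Minimize the chosen objective of $B$ subject to

$$(1+\rho)\sigma(e)\ \le\ \Delta_e(\theta)\ \le\ B_e-(1+\rho)\sigma(e)\qquad\text{for all }e. \tag{10}$$

This is a linear program in $\theta$ and $B$. By (1) and (3), its solutions satisfy (9). Fix any admissible periodic schedule, with buffer sizes $b_e$. It remains to show that (10) is feasible with $B_e=2n(1+\rho)b_e$.

For $e=(u,v)$ let $P_e=p(e)r(u)=c(e)r(v)$ and $\mu_e=(1+\rho)\big(\frac1{r(u)}+\frac1{r(v)}\big)$. In the variables $\varphi(u)=\theta(u)/r(u)$, condition (10) reads

$$\mu_e\le\varphi(u)-\varphi(v)\le B_e/P_e-\mu_e .$$

For each channel, create a forward arc $u\to v$ of length $-\mu_e$ and a backward arc $v\to u$ of length $B_e/P_e-\mu_e$. These difference constraints are feasible if no simple directed cycle has negative length.

Let $C$ be a simple directed cycle, and let $U$ be the sum of $b_e/P_e$ over its backward arcs. At a point $x$ of the fixed schedule, give the forward arc of $e$ the value

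$$\Delta_e(x)/P_e=x(u)/r(u)-x(v)/r(v),$$

and give the backward arc the value $(b_e-\Delta_e(x))/P_e$. These values are nonnegative, and their sum around $C$ telescopes to $U$. A firing of an actor $u$ on $C$ lowers the value of the arc of $C$ entering $u$ by $1/r(u)$. Hence $U\ge1/r(u)$ for every $u$ on $C$. The length of $C$ is therefore

$$2n(1+\rho)\,U-2(1+\rho)\sum_{u\in C}\frac1{r(u)}\ \ge\ 0 .$$

This proves feasibility. ∎

For a pipeline with $t=0$, the proof of (a) with a sufficiently small $\varepsilon$ gives buffer sizes exactly $\mathrm{LB}(e)$. The optimum thus equals the optimum under flexible initialization. So Theorem 2 also holds for $t=0$, and part (a) is tight in the same sense as Theorem 1. No such upper bound is possible for cyclic graphs.

**Corollary 2.** *There are stream graphs with $n$ actors, and with rates and prescribed initial fills $O(n)$, that have admissible periodic schedules, all of which need programs of size $2^{\Omega(n)}$.*

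*Proof.* Take the pipeline of Theorem 2 for (P2) and $\varepsilon=1$, with $t=0$. For each channel $e$, add a reverse channel with the two rates exchanged and with $\mathrm{LB}(e)$ initial tokens. The fills of the two channels always sum to $\mathrm{LB}(e)$. The admissible periodic schedules of the new graph are therefore exactly those of the pipeline with optimal buffer sizes. ∎

## 7 Related Work

The benchmark $\mathrm{LB}(e)$ comes from Bhattacharyya, Murthy and Lee [6]. Its simultaneous attainment, the objectives, and the schedule that we compress come from Jones, Mestre and Scholz [9]. The joint minimization of code and data in [6, 14] concentrates on single appearance schedules, which name each actor once. On two actors with coprime rates these already need a buffer of size $pc$, compared with the optimum $p+c-1$.

The closest earlier work is that of Ko, Murthy and Bhattacharyya [12]. They obtain minimum buffers with compact nested procedures for two actors, and apply this construction within a cluster hierarchy for larger graphs. We are not aware of a guarantee for the larger graphs relative to the minimum memory over all schedules. Phased scheduling [11] is another practical compromise between the two costs. Oh, Dutt and Ha [15] reduce buffers by computing loop counts at run time. Such schedulers, like CANONICAL, fall outside Definition 1, and Theorem 2 shows that run-time control can save an exponential amount of code.

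Best et al. [5] recently proved that liveness of SDF graphs is coNP-complete. Corollary 2 concerns the size of the schedule itself and needs no complexity assumption. Choosing phases by difference constraints, as in Theorem 3(b), is standard for periodic schedules of weighted event graphs [3].

In combinatorics on words, Berthé and Labbé [4] study balanced words with prescribed letter frequencies and few factors. There the alphabet is fixed, whereas our bounds describe how the trade-off depends on the size of the alphabet.

Several of our tools are borrowed. Keeping a few windows at each scale follows the idea of block trees [2], with approximate copies in place of exact ones. The disjoint translates in Lemma 5 are the argument of Ruzsa's covering lemma [17]. The count of factors in Lemma 9 is standard in grammar compression [7].

## 8 Conclusion

Under flexible initialization, and for trees with a given initial fill-state, a memory overhead of $1+\varepsilon$ costs static code of size $(1+1/\varepsilon)^{\Theta(n)}$ in the worst case, up to polynomial factors. The exponent in the upper bound depends only on the number of distinct repetition counts. Large graphs with few such counts therefore have short, nearly optimal static schedules.

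Three questions remain open. Our polynomial-time algorithm has stretch $O(d^3)$, although polynomial-size programs of stretch $O(n/\log n)$ exist. For acyclic graphs with initially empty channels, the best memory factor for polynomial code lies between $\Omega(n/\log n)$ and $O(n^2/\log n)$. Finally, we have not treated the third objective of [9], in which the buffers share their memory.
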